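# The price of feature extraction in change-point detection for dynamic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to find change-points in a dynamic network is to reduce each snapshot to a few features and analyze the resulting time series. We determine the cost of this reduction, optimized over all feature maps. Consider independent snapshots on $n$ nodes, generated by piecewise Lipschitz graphons with a fixed minimal piece width below $1/4$, with density $\rho\ge(\log n)/n$ and minimal segment length of order $h$. Each snapshot is mapped to $b$ bits without access to the others. When $h$ and $b$ are at least polylogarithmic and $b\le n^2\rho$, the minimax detection boundary in normalized squared Frobenius distance is, up to logarithmic factors,

$$\min\Big\{\frac1{n\rho},\ \frac1{h\sqrt{b\rho}}\Big\}.$$

Pooling the raw snapshots gives $1/(n\rho h)$. In the worst case, therefore, features gain either from the network structure or from time, and the two gains do not multiply. The first term is attained by one bit per snapshot, computed in exponential time. The second is attained by random edge subsampling. The lower bound holds for every $h$ and $b$, has no logarithmic loss, and already applies to community switching in a two-block model.

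## 1 Introduction

Networks observed repeatedly over time arise in neuroscience, communication and the social sciences. A basic task is to find the times at which their distribution changes. Since one snapshot can be very large, much of the applied literature first summarizes it, by counts, eigenvalues, sampled edges or node embeddings. A time series method is then applied to the summaries.

Zhao, Chen and Lin [26] objected that this conversion may lose power. Their alternative, modified neighborhood smoothing (MNBS), averages the raw snapshots in a window and then smooths over similar nodes. Its guarantee improves with the product of the number of nodes and the window length. Their objection leaves a natural question. Any particular feature misses some changes, but could sufficiently good features match a method that pools the raw data? A feature may, after all, be computed by optimally denoising its snapshot.

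We show that they cannot, unless they are nearly as long as the edge list. We allow any map from a snapshot to $b$ bits. It may be nonlinear, randomized, time-varying and arbitrarily expensive, but it may not depend on other snapshots. In the range stated in the abstract, the detection boundary is, up to logarithms,

$$\Gamma=\min\Big\{\frac1{n\rho},\ \frac1{h\sqrt{b\rho}}\Big\}.\tag{1}$$

The first term is the accuracy of graphon estimation from one snapshot and does not improve with $h$. The second is achieved by monitoring random pairs of nodes and makes no use of the graphon. Below the single-snapshot level, no feature improves on random subsampling by more than logarithmic factors in the minimax sense.

The key result is an indistinguishability theorem. Below (1), features cannot tell a network whose communities never change from one whose communities are redrawn at every step. The proof uses the fact that the posterior of the communities, given one weak snapshot, is a high-temperature Ising model.

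Section 2 reviews related work. Section 3 defines feature extraction and states the indistinguishability theorem. Section 4 gives the algorithms and the detection boundary, and shows that MNBS itself detects single-node changes that all short features miss. Section 5 concludes. The work is theoretical, and all proofs are in the supplementary material.

## 2 Related work

Summaries proposed for network change detection include scan statistics [20], sampled node pairs [24], simple counts [3] and node embeddings [27]. Tests based on a given concentrated statistic are analyzed in [14]. Minimax results for network testing and change-points [11, 12, 15, 23] allow access to the full adjacency matrices. In our normalization, the full-data rate in [15, 23] is $1/(n\rho h)$ up to logarithms. Our graphon family comes from [25, 26], and our denoising step is least squares as in [13, 17].

The closest work concerns testing under communication constraints. Acharya, Canonne and Tyagi [1, 2] and Szabó, Vuursteen and van Zanten [22] found the $\sqrt b$ dependence in problems with a known null and unstructured alternatives. For a Gaussian mean in dimension $\binom n2$, the shared-randomness rate of [22] reads $\min\{1/(n\sqrt h),\,1/(h\sqrt b)\}$ in our notation. Its lower bound uses a full-dimensional Gaussian prior, so it does not restrict features that exploit network structure. Our bound holds for two-block models and covers sparse networks. It is also larger in its first term, because the pre-change network is unknown. Dudeja and Hsu [9] prove communication lower bounds for spiked models, but for estimating the spike.

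Several ideas in our proofs have earlier sources. Bounding a second moment by an operator norm times a trace follows [1]; we need such a bound at every Fourier degree. Hypercontractivity is used for hidden partitions in [16]. The Poincaré inequality for Ising models is from [6, 10]. Our transport argument is in the spirit of Marton's work [18] on weakly dependent variables.

## 3 Feature extraction for dynamic networks

Let $n\ge3$, let $\mathcal E_n$ be the set of pairs of distinct nodes, and put $M=\binom n2$. We observe $A^{(1)},\dots,A^{(T)}$ with independent entries $A^{(t)}_e\sim\mathrm{Bernoulli}(P^{(t)}_e)$, $e\in\mathcal E_n$. We write $|\cdot|$ for the Euclidean norm, viewing networks as vectors indexed by $\mathcal E_n$, and $\|\cdot\|$ for the operator norm. Changes are measured by

$$d(P,P')^2=\frac{|P-P'|^2}{M\rho^2}.$$

**Definition 3.1 (Graphon family).** A symmetric $f:[0,1)^2\to[0,1]$ belongs to $\mathcal F_{\delta;L}$ if $[0,1)$ splits into intervals longer than $\delta$ such that $f$ is $L$-Lipschitz in each argument on every product of two intervals. A matrix $P$ is *generated by* $\mathcal F_{\delta;L}$ if $P_{ij}=\rho f(\xi_i,\xi_j)$ for some such $f$ and some positions $\xi_1,\dots,\xi_n$.

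**Definition 3.2 ($b$-bit procedure).** A *$b$-bit feature extraction* is a sequence

$$X_t=\phi_t(A^{(t)},U)\in\{0,1\}^b,\qquad t=1,\dots,T,$$

where the $\phi_t$ are measurable and the random seed $U$ is independent of the data and the positions. A *$b$-bit procedure* is any function of $(U,X_1,\dots,X_T)$.

This covers real-valued features stored to finite precision, and encoders trained on independent data.

For $v\in\{\pm1\}^n$ and $\epsilon\in(0,1]$, let $P_v$ be the two-block model with entries $\rho(1+\epsilon v_iv_j)/2$. In the *persistent* scenario, one uniform $v$ is drawn and $P^{(t)}=P_v$ for all $t$. In the *reshuffled* scenario, a new uniform $v$ is drawn for every $t$.

**Theorem 3.3 (Features do not reveal persistence).** For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $T,b\ge1$, $(\log n)/n\le\rho\le1$, and

$$\epsilon^2\le c_\eta\min\Big\{\frac1{n\rho},\ \frac1{T\sqrt{b\rho}}\Big\}.$$

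Then, for every $b$-bit feature extraction, the laws of $(U,X_1,\dots,X_T)$ in the two scenarios are within total variation distance $\eta$.

## 4 Feature-based multiple change-point detection

Suppose $P^{(t)}=P_j$ for $\tau_{j-1}<t\le\tau_j$, where $0=\tau_0<\dots<\tau_{J+1}=T$ and $J\ge0$ is unknown. Put

$$D^*=\min_j(\tau_j-\tau_{j-1}),\qquad \Delta^*=\min_{j\le J}d(P_j,P_{j+1})^2,\qquad \ell=\log(nT),$$

with $\Delta^*=\infty$ if $J=0$.

### 4.1 Two screening algorithms

For each $t=h,\dots,T-h$, we compare the features in the windows $(t-h,t]$ and $(t,t+h]$ and decide whether to raise an alarm. We record the earliest alarm, discard alarms at the next $2h-1$ times, and repeat. This gives $\hat\tau_1<\dots<\hat\tau_{\hat J}$. The algorithms take $\rho$ and $h$ as inputs, and the first also takes $L$.

***Denoise and hash.*** Let $\mathcal N$ be the finite set of block-constant symmetric matrices with at most $2\sqrt n$ groups of nodes and entries in $\rho\{0,1/n,\dots,1\}$. Let $\hat P^{(t)}$ minimize $|A^{(t)}-B|$ over $B\in\mathcal N$. Put $\omega^2=C_L\rho n\ell$, with $C_L$ large. For each residue $s$ modulo $h$, draw independently a standard Gaussian vector $G_s$ and a uniform $U_s\in[0,1]$. The feature is the single bit

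$$X_t=\Big\lfloor\frac{\langle G_s,\hat P^{(t)}\rangle}{20\,\omega}+U_s\Big\rfloor \bmod 2,\qquad s=t\bmod h.$$

Raise an alarm at $t$ if $X_i\ne X_{i+h}$ for more than $h/4$ indices $i\in(t-h,t]$.

***Multiscale subsampling.*** We use the following *basic comparison*, with parameters $q$ and $g$. Suppose a set of at most $2q$ binary coordinates is observed $2g$ times in each window. Let $Z_e$ be the difference between the two windows' means of their first $g$ observations of coordinate $e$, divided by $\rho$. Define $Z'_e$ likewise from the remaining observations. The comparison rejects if

$$\sum_eZ_eZ'_e>\theta(g):=\frac{16\sqrt q}{g\rho}.$$

Put $q=b/(12\rho\ell^2)$, $m=\lceil40\ell\rceil$ and $j^*=\lfloor\log_2(h/(2m))\rfloor$. For each scale $j=0,\dots,j^*$, draw $2^j$ independent sets of pairs, each containing every pair independently with probability $q/M$. For each $j$, the feature $X_t$ lists the edges of $A^{(t)}$ in the set numbered $t\bmod 2^j$, keeping at most $2q\rho$ of them. There are at most $2\ell$ lists and each entry costs at most $3\ell$ bits, so $b$ bits suffice.

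Each set at scale $j$ is seen at least $2mg_j$ times per window, where $g_j=2^{j^*-j}$. Run the basic comparison with $g=g_j$ on $m$ disjoint batches. Raise an alarm if, for some set, more than half of the batches reject.

### 4.2 Theoretical guarantees

**Theorem 4.1 (Upper bounds).** There is $C$, depending only on $L$, such that the following holds when $h\ge C\ell^2$ and $D^*\ge3h$. In each case below, with probability at least $1-1/(nT)$, we have $\hat J=J$ and $|\hat\tau_j-\tau_j|<h$ for all $j$.

(a) Denoise and hash is used, each $P_j$ is generated by $\mathcal F_{\delta;L}$ with $\delta\ge n^{-1/2}$, and $\Delta^*\ge C\ell/(n\rho)$.

(b) Multiscale subsampling is used, all edge probabilities are at most $\rho$, $C\ell^3\le b\le n^2\rho$, and $\Delta^*\ge C\ell^4/(h\sqrt{b\rho})$.

**Theorem 4.2 (Lower bound for all features).** For each $\eta\in(0,1/2)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $(\log n)/n\le\rho\le1$, $h,b\ge1$, $T\ge2h$, $\delta<1/4$ and $L\ge0$. For every $b$-bit procedure $\hat J$, there is a sequence generated by $\mathcal F_{\delta;L}$, with the same positions in all segments, such that

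$$D^*\ge h,\qquad \Delta^*\ge c\,\Gamma,\qquad \Pr(\hat J\ne J)\ge\tfrac12-\eta.$$

These two theorems establish (1). Taking $b=\lfloor n^2\rho\rfloor$ in Theorem 4.1(b) recovers the pooled rate $1/(n\rho h)$ up to logarithms. The ratio of $\Gamma$ to that rate is

$$\min\big\{h,\ \sqrt{n^2\rho/b}\big\}.$$

For example, take $\rho=1$ and $h=\sqrt n$. Any embedding with polylogarithmically many bits per node needs a signal of $n^{-1-o(1)}$, whereas pooling needs only $n^{-3/2+o(1)}$ for polynomially long series.

For dense networks and a known location, the second term of (1) is attained without logarithms.

**Proposition 4.3 (Exact order).** Let $\rho=1$, $T=2h$ and $1\le b\le M$. For each $\eta>0$ there is $C_\eta$ such that, if $h\ge C_\eta$, a $b$-bit procedure tests "no change" against "one change at $h$ with $\Delta^*\ge C_\eta/(h\sqrt b)$" with both errors at most $\eta$. By Theorem 4.2, this order is optimal when $h\sqrt b\ge n$.

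Finally, consider the distance $d_{2,\infty}(P,P')^2=\max_i n^{-1}\sum_{j\ne i}(P_{ij}-P'_{ij})^2$ used in [26].

**Proposition 4.4 (One moving node).** Let $\rho=1$, $T=2h$ and $f(x,y)=\frac14+\frac12\operatorname{dist}(x,\mathbb Z)+\frac12\operatorname{dist}(y,\mathbb Z)$, with independent uniform positions. Let $0<s<1/2$. Suppose that after time $h$ a uniformly chosen node moves from $\xi_i$ to $\xi_i+s \bmod 1$. This change has $d_{2,\infty}^2\ge s^2/8$ with probability at least $1-2s$. Yet it alters the law of any $b$-bit features by at most $Cs\sqrt{bh}$ in total variation, where $C$ is an absolute constant.

**Remark 4.5 (Comparison with MNBS).** By [26], MNBS with a window of order $h$ detects changes with $d_{2,\infty}^2\gg(\log n)^{0.6}/\sqrt{nh}$. Let $h\ge3$ and $b\sqrt h\le\sqrt n/\log n$, and take $s^2=(\log n)^{0.8}/\sqrt{nh}$. Then MNBS is consistent for the change above, while every $b$-bit procedure is asymptotically powerless.

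## 5 Conclusion

Summarizing each snapshot before pooling has an unavoidable cost, which we have determined up to logarithmic factors. Several questions remain. Our bounds do not cover feature maps fitted to the observed sequence. The constant in the first term of (1) is not sharp, and for two blocks it is natural to ask whether the transition occurs at the Kesten–Stigum threshold. We also do not determine the full boundary in $d_{2,\infty}$, or the boundary for features computable in polynomial time.

## 6 Supplementary material: proof of theorems

Unnumbered constants $c,C$ may change from line to line. An Ising model with symmetric interaction $H$ and field $\vartheta$ has weights proportional to $\exp(\frac12v^\top Hv+\vartheta^\top v)$ on $\{\pm1\}^N$. Let $\pi$ be the uniform law on this cube. Write $v^S=\prod_{i\in S}v_i$ and $\partial_ig=\frac12(g|_{v_i=1}-g|_{v_i=-1})$.

**Proposition 6.1 (Known inequalities).**

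(a) ([10, Theorem 1], applied to $H+\frac14\mathrm{Id}$.) If $\|H\|\le1/4$, then for every field and every $g$, $\operatorname{Var}g\le2\sum_iE(\partial_ig)^2$.

(b) (Log-Sobolev and transport inequalities; see [7].) Call $\mu$ *$\frac12$-log-concave* if it has density $e^{-V}$ on an open convex set, with $\nabla^2V\succeq\frac12\mathrm{Id}$. For such $\mu$,
$$W_2(\sigma,\mu)^2\le4\,\mathrm{KL}(\sigma\|\mu),\qquad \mathrm{KL}(\sigma\|\mu)\le E_\sigma\Big|\nabla\log\frac{d\sigma}{d\mu}\Big|^2,$$
the latter for smooth positive densities.

(c) (Bonami; see [19].) If $g=\sum_S\hat g_Sv^S$ and $\theta\in[0,1]$, then $\sum_S\theta^{|S|}\hat g_S^2\le\|g\|_{L^{1+\theta}(\pi)}^2$.

(d) ([4, Corollary 3.9].) Let $G$ be a symmetric $N\times N$ matrix with independent standard Gaussian entries on the edges of a graph of maximum degree at most $D$, and zeros elsewhere. Then $\Pr(\|G\|\ge3\sqrt D+t)\le Ne^{-t^2/C}$ for $t>0$.

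### 6.1 Two auxiliary lemmas

For $u\in\mathbb R^{\mathcal E_N}$, put $Q_u(x)=\sum_{i<j}u_{ij}x_ix_j$.

**Lemma 6.2 (Covariances).**

(i) In an Ising model with $\|H\|\le1/4$, we have $\operatorname{Cov}(v)\preceq2\,\mathrm{Id}$ and $\operatorname{Var}Q_u(v-Ev)\le8|u|^2$.

(ii) Let $\|H\|,\|H'\|\le1/8$ and $r\in[0,1/10]\cup\{1\}$. Let $(v,w)$ have weights proportional to
$$\exp\big(\tfrac12v^\top Hv+\tfrac12w^\top H'w\big)\prod_i(1+rv_iw_i).$$
Then $Q_u(v)$ and $Q_u(w)$ have variance at most $8|u|^2$, and for an absolute constant $C_1$,
$$|\operatorname{Cov}(Q_u(v),Q_{u'}(w))|\le C_1r^2|u||u'|.$$

*Proof.* (i) Proposition 6.1(a) for linear functions gives the first bound. Hence $E(\partial_iQ_u(v-Ev))^2\le2\sum_{j\neq i}u_{ij}^2$, and another application gives the second.

(ii) If $r=1$, then $v=w$ is a zero-field Ising model with interaction $H+H'$, and (i) applies. Otherwise put $a=\operatorname{artanh}r\le1/8$. The pair $(v,w)$ is a zero-field Ising model with interaction norm at most $1/4$, which gives the variance bounds.

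Let $g(v)=E[Q_{u'}(w)\mid v]$. By Cauchy–Schwarz, it suffices to prove $\operatorname{Var}g\le Cr^4|u'|^2$. The function $g$ is even, so each $\partial_ig$ is odd and has mean zero. Two applications of Proposition 6.1(a) give

$$\operatorname{Var}g\le4\sum_{i\ne j}E(\partial_i\partial_jg)^2.\tag{2}$$

Fix $v$. Let $\langle\cdot\rangle$ denote the conditional expectation over $w$, whose law is Ising with interaction $H'$ and field $av$. Let $\bar w$ and $\bar Q$ be $w$ and $Q_{u'}(w)$ centered under this law. Put

$$\alpha_i=\langle\bar Q\bar w_i\rangle,\qquad \gamma_{ij}=\langle\bar Q\bar w_i\bar w_j\rangle,\qquad c_{ij}=\langle\bar w_i\bar w_j\rangle.$$

Flipping $v_i$ multiplies the conditional weights by $e^{-2av_iw_i}$. This factor is proportional to $1+s_i\bar w_i$, where $|s_i|\le\tanh(2a)/(1-\tanh 2a)\le3r$. With superscripts denoting flipped coordinates,

$$g(v^i)-g(v)=s_i\alpha_i,\qquad g(v^{ij})-g(v)=\frac{s_i\alpha_i+s_j\alpha_j+s_is_j\gamma_{ij}}{1+s_is_jc_{ij}}.$$

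Therefore

$$4|\partial_i\partial_jg|=|s_is_j|\,\frac{|\gamma_{ij}-c_{ij}(s_i\alpha_i+s_j\alpha_j)|}{1+s_is_jc_{ij}},$$

and the denominator is at least $0.9$. By (i) and duality,

$$\sum_i\alpha_i^2\le2\langle\bar Q^2\rangle,\qquad \sum_{i<j}\gamma_{ij}^2\le8\langle\bar Q^2\rangle,\qquad \sum_jc_{ij}^2\le4.$$

Thus the right side of (2) is at most $Cr^4E\langle\bar Q^2\rangle\le8Cr^4|u'|^2$. ∎

**Lemma 6.3 (Small sets).** Let $\mathcal K$ be a bounded open convex set. Let $(Y,Y')$ have density $e^{-V}$ on $\mathcal K\times\mathcal K$, where $V$ is smooth on the whole space and symmetric in its two arguments. Suppose the marginal law $\mu$ and the conditional laws $\mu_y$ of $Y'$ given $Y=y$ are $\frac12$-log-concave. Suppose also that $\|\nabla_y\nabla_{y'}V\|\le\zeta\le1/4$ on $\mathcal K\times\mathcal K$. Then, for every measurable $B$,

$$\Pr(Y\in B,\ Y'\in B)\le\mu(B)^{2-4\zeta}.$$

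*Proof.* Assume the left side is positive, and condition the pair on $B\times B$. Let $\sigma$ be the resulting common marginal and $\sigma_y$ the conditional laws. Put $a=\mathrm{KL}(\sigma\|\mu)$, $k(y)=\mathrm{KL}(\sigma_y\|\mu_y)$ and $k=E_\sigma k(Y)$. By the chain rule, and since $\sigma(B)=1$,

$$a+k=-\log\Pr(Y\in B,Y'\in B),\qquad a\ge-\log\mu(B).$$

For $y,\tilde y\in\mathcal K$ at distance $s$, the function $\psi=\log(d\mu_y/d\mu_{\tilde y})$ is $\zeta s$-Lipschitz. Proposition 6.1(b) gives $E_{\mu_y}\psi\le\zeta^2s^2$ and $E_{\sigma_y}\psi-E_{\mu_y}\psi\le2\zeta s\sqrt{k(y)}$. Hence

$$\mathrm{KL}(\sigma_y\|\mu_{\tilde y})=k(y)+E_{\sigma_y}\psi\le\big(\sqrt{k(y)}+\zeta s\big)^2.$$

Couple $y\sim\sigma$ and $\tilde y\sim\mu$ so that $Es^2\le4a$. The mixtures of $\sigma_y$ and $\mu_{\tilde y}$ are $\sigma$ and $\mu$. Convexity of KL and Minkowski's inequality now give $\sqrt a\le\sqrt k+2\zeta\sqrt a$. Thus $k\ge(1-4\zeta)a$, which proves the claim. ∎

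### 6.2 A Gaussian model and its likelihood ratios

Fix $N\ge n$ and $\beta>0$. Draw a mask $\Omega\subset\mathcal E_N$ containing each pair independently with probability $\rho$. Given $v\in\{\pm1\}^N$, let $y_{ij}=\beta v_iv_j+z_{ij}$ for $ij\in\Omega$, with independent standard Gaussian $z_{ij}$. Let $H(y)$ be the symmetric matrix equal to $\beta y$ on $\Omega$ and zero elsewhere. Define the convex set

$$\mathcal K_\Omega=\{y:\|H(y)\|<1/8\}.$$

Let $\mathbb G_v$ be the law of $(\Omega,y)$ when, for each $\Omega$, we condition $y$ to lie in $\mathcal K_\Omega$. Let $\bar{\mathbb G}$ be its average over $v\sim\pi$, with expectation $\bar E$.

For signs $\sigma_1,\dots,\sigma_N$, the map $y_{ij}\mapsto\sigma_i\sigma_jy_{ij}$ preserves $\mathcal K_\Omega$ and carries $\mathbb G_v$ to $\mathbb G_{\sigma v}$. We call this *sign symmetry*. It shows that the normalizing constant of the conditioning does not depend on $v$. The posterior of $v$ is therefore the zero-field Ising model with interaction $H(y)$. Writing $m_S$ for the posterior mean of $v^S$, we have

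$$d\mathbb G_v/d\bar{\mathbb G}=\sum_Sm_Sv^S.$$

A *message* is $\mathsf X=(\Omega,\phi(\Omega,y))$, where $\phi$ takes at most $2^b$ values and depends on $y$ only through its coordinates in $\mathcal E_n$. Its likelihood ratio under $\mathbb G_v$ relative to $\bar{\mathbb G}$ is

$$F_v=\sum_S\hat F_Sv^S,\qquad \hat F_S=\bar E[m_S\mid\mathsf X].$$

The law of $\mathsf X$ is unchanged by $v\mapsto-v$. By sign symmetry, it is also unchanged by flipping any $v_i$ with $i>n$. So only even subsets $S$ of $[n]$ contribute. Moreover $\hat F_\emptyset=1$, and $\bar E\hat F_S=0$ for other $S$. Consequently

$$K(v,w):=\bar E[F_vF_w]=1+\sum_{1\le k\le n/2}K_k(v,w),$$

where $K_k(v,\cdot)$ is multilinear and homogeneous of degree $2k$.

**Lemma 6.4 (Bounds at every degree).** Let $N\ge200n$, $\beta^2\le\min\{1/16,1/(4C_1)\}$ and $I=400C_1\beta^2b$. Put $\Lambda_k=(eI/k)^k$ for $k\le I$, and $\Lambda_k=Ie^k$ for $k>I$. For independent $v,w\sim\pi$,

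$$EK(v,v)\le e^I,\qquad EK_k(v,w)^2\le2\,(140k/N)^k\Lambda_k.$$

*Proof.* *Step 1: a trace bound.* Put $t_k=\sum_{|S|=2k}\bar E\hat F_S^2$ and $\Psi(z)=1+\sum_kt_kz^k$.

Let $r\in[0,1/10]\cup\{1\}$. In this step only, draw $(v,w)$ with weights $4^{-N}\prod_i(1+rv_iw_i)$. Given $(v,w)$ and a common mask $\Omega$, draw $y$ from $\mathbb G_v$ and $y'$ from $\mathbb G_w$ independently. With $\mu=\bar{\mathbb G}(\cdot\mid\Omega)$,

$$\Psi(r^2)=EK(v,w)=E_\Omega\sum_B\frac{\Pr(y\in B,\ y'\in B\mid\Omega)}{\mu(B)},$$

where $B$ ranges over the level sets of $\phi(\Omega,\cdot)$ of positive measure.

Given $\Omega$, the density of $(y,y')$ on $\mathcal K_\Omega^2$ is proportional to

$$e^{-(|y|^2+|y'|^2)/2}\;E_{v,w}\,e^{\beta Q_y(v)+\beta Q_{y'}(w)}.$$

The Hessian of the logarithm of the second factor is $\beta^2$ times a covariance matrix under the law in Lemma 6.2(ii). Its diagonal blocks have norm at most $8\beta^2\le1/2$. Its off-diagonal block has norm at most $\zeta=C_1r^2\beta^2$. The density of $\mu$ is proportional to $e^{-|y|^2/2}E_ve^{\beta Q_y(v)}$, so $\mu$ is $\frac12$-log-concave by Lemma 6.2(i).

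Lemma 6.3 and concavity now give

$$\Psi(r^2)\le E_\Omega\sum_B\mu(B)^{1-4\zeta}\le2^{4\zeta b}.$$

Using $\Psi(z)\le\Psi(1)$ for $z>1/100$, we conclude that $\Psi(z)\le e^{zI}$ on $[0,1]$. In particular, $EK(v,v)=\Psi(1)\le e^I$. Taking $z=\min(1,k/I)$ yields

$$t_1+\dots+t_k\le z^{-k}(e^{zI}-1)\le\Lambda_k.\tag{3}$$

*Step 2: an operator norm bound.* By sign symmetry, the $m_S$ are orthogonal under $\bar{\mathbb G}$. By permutation symmetry, $\bar Em_S^2$ has a common value $\kappa_k$ for all $S\subset[N]$ of size $2k$.

Fix $(\Omega,y)$, and let $\langle\cdot\rangle$ average over two independent posterior samples $v,w$. For $0\le r\le1/8$,

$$\sum_Sr^{|S|}m_S^2=\Big\langle\prod_i(1+rv_iw_i)\Big\rangle\le\big\langle e^{r\,v^\top w}\big\rangle=:e^{\psi(r)}.$$

Here $\psi(0)=\psi'(0)=0$. Also, $\psi''(r)$ is the variance of $v^\top w$ in an Ising model with interaction norm at most $1/4$. Proposition 6.1(a) gives $\psi''\le4N$, so $\psi(r)\le2Nr^2$. Choosing $r^2=k/(32N)$ and using $\binom N{2k}\ge(N/(2k))^{2k}$, we get

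$$\kappa_k\le(32N/k)^k\,e^{k/16}\,(2k/N)^{2k}\le(140k/N)^k.$$

The last expression decreases in $k$ for $k\le N/400$. For any function $g$ of $\mathsf X$, we have $\bar E[g\hat F_S]=\bar E[gm_S]$. Bessel's inequality, over the even subsets of $[n]$, therefore gives

$$\sum_{|S|\ge2k}\bar E[g\hat F_S]^2\le(140k/N)^k\,\bar Eg^2.\tag{4}$$

*Step 3: combination.* By Parseval's identity,

$$EK_k(v,w)^2=\sum_{S'\ne\emptyset}\ \sum_{|S|=2k}\bar E[\hat F_{S'}\hat F_S]^2.$$

For the terms with $|S'|\le2k$, sum over $S$ using (4), and then over $S'$ using (3). For those with $|S'|>2k$, sum over $S'$ using (4), and then over $S$ using (3). Each part is at most $(140k/N)^k\Lambda_k$. ∎

**Lemma 6.5 (Tail bound).** For each $R\ge1$ there are $c_R,C_R>0$ with the following property. Let $N\ge C_Rn$ and $x:=\sqrt{I/N}\le c_R$. Let $F=1+\sum_{1\le k\le n/2}F_k$, where $F_k$ is multilinear and homogeneous of degree $2k$, with $E_\pi F_k^2\le(Rk/N)^k\Lambda_k$. Then, for $u\ge0$,

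$$\pi(F>e^u)\le e\cdot\exp\big(-c_R\min(u,I)/x\big).$$

*Proof.* Constants here depend on $R$. Let $B=\{F>e^u\}$ and $\pi(B)=e^{-s}$. We may assume $s\le c_RI/x=c_R\sqrt{IN}$, since otherwise the claim holds.

Put $g=1_B/\pi(B)$, and let $g_k$ be its part of degree $2k$. Proposition 6.1(c) gives $\|g_k\|_2\le\theta^{-k}e^{\theta s}$ for $\theta\in(0,1]$. Taking $\theta=\min(1,k/s)$, we obtain

$$e^u\le E_\pi[Fg]\le1+\sum_k\|F_k\|_2\,\big\{(es/k)^k+e^k\big\}.$$

For $k\le I$, we have $\|F_k\|_2\le(Cx)^k$. Since $k^k\ge k!$ and $x$ is small, these terms sum to at most $e^{Cxs}-1+Cx$.

The terms with $k>I$ sum to at most

$$\sqrt I\sum_{I<k\le n/2}\Big\{\Big(\frac{Cs}{\sqrt{kN}}\Big)^k+\Big(C\sqrt{\frac kN}\Big)^k\Big\}.$$

Both bases are at most $1/2$ when $c_R$ is small and $C_R$ is large. So this sum is at most $\sqrt{I/N}\sum_k2^{1-k}C(s+\sqrt k)\le Cx(s+1)$.

Altogether $e^u\le e^{Cx(s+1)}$, so $s\ge u/(Cx)-1$. ∎

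### 6.3 Proofs of the lower bounds

*Proof of Theorem 3.3.* By conditioning on $U$, we may assume that the feature maps are deterministic. We will choose a large $\lambda\ge1$, then a large $C_0$, then a small $c_\eta$. Set $R=560\lambda$, require $C_0\ge\max(200,C_R)$, and put

$$N=\big\lceil C_0\max\{n,\ T\sqrt{b/\rho}\}\big\rceil.$$

Define $\beta$ by $2\Phi(\beta)-1=\epsilon$, where $\Phi$ is the standard normal distribution function. For $c_\eta\le1/4$ we have $\epsilon\le1/2$, and hence $\beta\le2\epsilon$. The assumptions give

$$T\le N,\qquad N\rho\ge\log N,\qquad \beta^2N\rho\le8C_0c_\eta,\qquad (Tx)^2=T^2I/N\le Cc_\eta.\tag{5}$$

*Reduction.* In the unconditioned Gaussian model, define $A_e=1\{e\in\Omega,\ y_e>0\}$ for $e\in\mathcal E_n$. This graph has exactly the edge probabilities $P_v$. Each feature, together with its mask, is thus a message.

Let $D=N\rho$. By Chernoff's bound, the maximum degree of $\Omega$ exceeds $6D$ with probability at most $N2^{-6D}$. By Proposition 6.1(d), with probability at least $1-2Ne^{-4D}\ge1-2N^{-3}$,

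$$\|H(y)\|\le6\beta^2D+C\beta\sqrt D.$$

By (5), this is below $1/8$ for small $c_\eta$. Passing to the conditioned model for all $T$ snapshots, in both scenarios, costs at most $4N^{-2}\le4/C_0^2$ in total variation.

*Second moment.* Let $F_v^{(t)}$ and $K^{(t)}$ belong to the $t$th message. The likelihood ratio of the persistent scenario to the reshuffled one is

$$\mathcal L=E_v\prod_tF_v^{(t)}.$$

Put $\bar K=T^{-1}\sum_tK^{(t)}$. This kernel is nonnegative and positive semidefinite, with $\bar K(v,v)\ge1$. By convexity it satisfies both bounds of Lemma 6.4. Let $\mathcal V$ be the set of $v$ such that

$$\bar K(v,v)\le1+\lambda(e^I-1),\qquad E_w\bar K_k(v,w)^2\le(Rk/N)^k\Lambda_k\quad\text{for all }k.$$

Since $R^k\ge\lambda2^k\cdot2\cdot140^k$, Markov's inequality gives $\pi(\mathcal V^c)\le2/\lambda$. For $v,w\in\mathcal V$, Cauchy–Schwarz gives $\bar K(v,w)\le1+\lambda(e^I-1)\le e^{\lambda I}$.

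Let $\mathcal L'=E_v[1_{\mathcal V}(v)\prod_tF_v^{(t)}]$. In the reshuffled scenario the messages are independent. By the arithmetic–geometric mean inequality and Lemma 6.5,

$$\begin{aligned}
E\mathcal L'^2&=E_{v,w}\Big[1_{\mathcal V}(v)1_{\mathcal V}(w)\prod_tK^{(t)}(v,w)\Big]\le\max_{v\in\mathcal V}E_w\min\{\bar K(v,w),e^{\lambda I}\}^T\\
&\le1+\int_0^{\lambda I}Te^{Tu}\cdot e\cdot e^{-c_Ru/(\lambda x)}\,du\le1+\frac{2e\lambda Tx}{c_R}.
\end{aligned}$$

The last step needs $Tx\le c_R/(2\lambda)$, which (5) ensures for small $c_\eta$. Since $\mathcal L\ge\mathcal L'$ and $E\mathcal L'=\pi(\mathcal V)$,

$$E|\mathcal L-1|\le\frac2\lambda+\Big(\frac4\lambda+\frac{2e\lambda Tx}{c_R}\Big)^{1/2}.$$

Choosing the constants in the stated order makes the sum of this bound and $4/C_0^2$ at most $\eta$. ∎

*Proof of Theorem 4.2.* Let $r_1$ and $r_2$ take the values $(1,1,-1,-1)$ and $(1,-1,1,-1)$ on the four quarters of $[0,1)$. Put $f_a(x,y)=(1+\epsilon r_a(x)r_a(y))/2$, with $\epsilon^2=c_{\eta/3}\Gamma/3$. Both graphons lie in $\mathcal F_{\delta;L}$. Draw independent uniform positions. Then $v=(r_1(\xi_i))_i$ and $w=(r_2(\xi_i))_i$ are independent and uniform.

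Let $T'=2h$ if $T\ge3h$, and $T'=T$ otherwise. Under the first hypothesis, use $f_1$ up to time $T'$. Under the second, use $f_1$ up to $h$ and $f_2$ on $(h,T']$. Under both, use $f\equiv1/2$ after $T'$. Both have $D^*\ge h$, and their values of $J$ differ.

Fix the seed, and apply Theorem 3.3 to each of the intervals $(0,T']$, $(0,h]$ and $(h,T']$. The two feature laws are within $\eta/3$ and $2\eta/3$ of the same reshuffled law. The two error probabilities of $\hat J$ therefore sum to at least $1-\eta$.

The change at $T'$, if present, has $d^2=\epsilon^2/4$. Also $d(P_v,P_w)^2=\epsilon^2k(n-k)/M$, with $k\sim\mathrm{Bin}(n,1/2)$. For $n\ge n_0$, this is at least $\epsilon^2/4$ with probability at least $1-\eta$. Hence some hypothesis and some realization of the positions have $\Delta^*\ge\epsilon^2/4$ and error probability at least $1/2-\eta$. ∎

*Proof of Proposition 4.4.* With probability $1-2s$, the move crosses neither $0$ nor $1/2$. Every off-diagonal entry in row $i$ then changes by $s/2$, which gives the first claim.

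For the second, we use the Fisher information argument of [5]. Fix the seed. For almost every $\xi$, let $\mathsf S\in\mathbb R^n$ be the score of one snapshot with respect to $\xi$. Since $f\in[1/4,3/4]$, for each unit vector $u$ we can write

$$u^\top\mathsf S=\sum_{i<j}c_{ij}(A_{ij}-P_{ij}),\qquad |c_{ij}|\le C(|u_i|+|u_j|).$$

Hoeffding's lemma gives $Ee^{a\,u^\top\mathsf S}\le e^{Ca^2n}$ for all real $a$. By Jensen's inequality, $|E[\mathsf S\mid B]|^2\le Cn\log(1/\Pr(B))$ for every event $B$ of positive probability.

The score of a feature $X$ is $E[\mathsf S\mid X]$, and the entropy of $X$ is at most $b\log2$. So the law $p_\xi$ of the last $h$ features has Fisher information $\mathcal I(\xi)$ with trace at most $Cnbh$. By Cauchy–Schwarz,

$$\big|\sqrt{p_\xi}-\sqrt{p_{\xi+se_i}}\big|^2\le\frac s4\int_0^s\mathcal I_{ii}(\xi+ae_i)\,da.$$

Averaged over $i$ and over $\xi$, whose law is invariant under shifts modulo 1, this is at most $Cs^2bh$. Given $\xi$, the first $h$ features are independent of the rest and have the same law with or without the move. The claim follows from $\mathrm{TV}(p,p')\le|\sqrt p-\sqrt{p'}|$ and convexity. ∎

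### 6.4 Proofs of the upper bounds

**Lemma 6.6 (Basic comparison).** Let $q\ge9$. Suppose all observations are independent, with means $p_e\le\rho$ in the left window and $p'_e\le\rho$ in the right. Put $\Sigma=\rho^{-2}\sum_e(p_e-p'_e)^2$. The comparison rejects with probability at most $1/4$ if $\Sigma=0$, and at least $3/4$ if $\Sigma\ge2\theta(g)$.

*Proof.* Put $\sigma^2=2/(g\rho)$, so that $\theta(g)=8\sigma^2\sqrt q$. The statistic has mean $\Sigma$ and variance at most $2q\sigma^4+2\sigma^2\Sigma$. Chebyshev's inequality bounds the two errors by $1/32$ and $1/32+1/(2\sqrt q)$. ∎

*Proof of Theorem 4.1.* As in [26], call $t$ *flat* if $(t-h,t+h)$ contains no change-point. Suppose every change-point raises an alarm and no flat point does. The first alarm near $\tau_j$ then lies in $(\tau_j-h,\tau_j]$. Discarding the next $2h-1$ times removes all other alarms near $\tau_j$. It removes none near $\tau_{j+1}$, because $D^*\ge3h$. So it suffices to establish this pattern of alarms.

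(a) Let $P$ be generated by $\mathcal F_{\delta;L}$. Cutting the pieces of its graphon at multiples of $n^{-1/2}$ leaves at most $2\sqrt n$ intervals. Hence some $P^*\in\mathcal N$ has $|P^*-P|^2\le(2L+1)^2\rho^2n$. Also $\log|\mathcal N|\le Cn\ell$. By Bernstein's inequality and a union bound, with probability at least $1-(nT)^{-5}$,

$$\langle A-P,B-P^*\rangle\le C\big(\sqrt{\rho n\ell}\,|B-P^*|+\rho n\ell\big)\quad\text{for all }B\in\mathcal N.$$

The definition of $\hat P$ gives $|\hat P-P|^2\le|P^*-P|^2+2\langle A-P,\hat P-P^*\rangle$. It follows that $|\hat P-P|\le\omega$ for large $C_L$. Condition on data for which this holds at all times.

The hash is a variant of that in [8]. Put $s=|\hat P^{(i)}-\hat P^{(i+h)}|/(20\omega)$, and let $Z$ be standard Gaussian. The Fourier series of the triangle wave gives

$$\Pr(X_i\ne X_{i+h})=E\operatorname{dist}(sZ,2\mathbb Z)=\frac4{\pi^2}\sum_{k\ge1\text{ odd}}\frac{1-e^{-\pi^2k^2s^2/2}}{k^2}.$$

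This is at most $s$, and it exceeds $0.4$ when $s\ge1$. At a flat point, $s\le0.1$. At a change-point, the signal assumption gives $|P_j-P_{j+1}|\ge22\omega$, so $s\ge1$. The $h$ comparisons at time $t$ use independent seeds. By Hoeffding's inequality, each decision errs with probability at most $e^{-0.045h}\le(nT)^{-5}$. A union bound finishes this case.

(b) We have $q\rho\ge15\ell$ and $q\le M$. By Chernoff's bound, a given set has more than $2q$ pairs with probability at most $(nT)^{-5}$. The same bound holds for the truncation of a given list. We therefore analyze untruncated lists on sets of size at most $2q$.

Given the sets, Lemma 6.6 and Hoeffding's inequality apply to each majority vote at a flat point. They also apply to each vote at a change-point on a scale-$j$ set with $\Sigma\ge2\theta(g_j)$. Each such vote errs with probability at most $e^{-m/8}\le(nT)^{-5}$. It remains to find such a set for each change-point.

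Fix a change-point. For one random set, $\Sigma$ is a sum of independent $[0,1]$-valued variables, with $E\Sigma\ge q\Delta^*$. Put $\theta_j=\theta(g_j)=2^j\theta_0$ and $a_j=\Pr(\Sigma\ge2\theta_j)$. Stopping the sum when it first reaches $2\theta_{j^*}$ shows that $E(\Sigma-2\theta_{j^*})_+\le a_{j^*}(1+E\Sigma)$. Integrating the tail then gives

$$E\Sigma\le2\theta_0+\sum_{j<j^*}2\theta_ja_j+a_{j^*}(1+E\Sigma).$$

Suppose that $2^ja_j<5\ell$ for every $j$. Since $h\ge C\ell^2$ and $\theta_0\ge2^{-j^*}$, we have $a_{j^*}\le\min\{1/2,\,5\ell\theta_0\}$. Thus, for absolute constants $C'$ and $C''$,

$$q\Delta^*\le C'\ell^2\theta_0\le C''\ell^3\sqrt q/(h\rho).$$

This contradicts the signal assumption when $C$ is large. So $2^ja_j\ge5\ell$ for some $j$. With probability at least $1-(nT)^{-5}$, one of the $2^j$ sets at that scale has $\Sigma\ge2\theta_j$.

There are at most $4T^2$ failure events in all, and a union bound completes the proof. ∎

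*Proof of Proposition 4.3.* We use random Fourier features [21]. Split $\mathcal E_n$ into $b$ groups of size at most $s=\lceil M/b\rceil$, and put $a=s^{-1/2}$. Draw independent uniform signs $G_e$ and uniform phases $U_j$. Let bit $j$ be Bernoulli, with fresh randomness for each snapshot, with parameter

$$\tfrac12+\tfrac12\cos\Big(U_j+a\sum_{e\in\text{group }j}G_eA_e\Big).$$

Given the signs and phases, the bits are independent. Bit $j$ has mean $\frac12+\frac12\operatorname{Re}(e^{\mathrm iU_j}z_j(P))$, where

$$z_j(P)=\prod_{e\in\text{group }j}(1-P_e+P_ee^{\mathrm iaG_e}).$$

We have $|z_j(P)|^2\ge(1-a^2/4)^s\ge3/4$. The argument of $z_j(P)$ is $\sum_eG_e\alpha(P_e)$, where $\alpha(p)=\arg(1-p+pe^{\mathrm ia})$ satisfies

$$\alpha'(p)=\frac{\sin a}{|1-p+pe^{\mathrm ia}|^2}\in[a/2,\,2a].$$

Let $P,P'$ be the two link probability matrices, and put $d_j=s^{-1}\sum_{e\in\text{group }j}(P_e-P'_e)^2\le1$. The difference $Y_j$ of the two arguments is a Rademacher sum with variance $\sigma_j^2\in[d_j/4,\,4d_j]$. By the Paley–Zygmund and Chebyshev inequalities, with probability at least $3/16-1/9$,

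$$\sigma_j/2\le|Y_j|\le3\sigma_j\le6.$$

On this event, $|z_j(P)-z_j(P')|\ge\sqrt3\,|\sin(Y_j/2)|\ge c\sqrt{d_j}$. Since $U_j$ is uniform, the two means of bit $j$ differ by at least $c\sqrt{d_j}$ with probability at least $c$.

Apply the reverse Markov inequality to the $d_j$-weighted sum of the indicators of these events. Since $\sum_jd_j\ge b\Delta^*/2$, the bits have $\Sigma\ge cb\Delta^*$ with probability at least $c$.

Now split each window into $R_0$ parts. Pair the parts across the two windows, and give each pair its own signs and phases. In each pair, take the majority of $m_0$ basic comparisons with $q=\max(b,9)$ and $g=\lfloor h/(2m_0R_0)\rfloor$. Reject if any majority rejects.

Choose $R_0$ and then $m_0$ large, depending only on $\eta$. For large $C_\eta$, we have $cb\Delta^*\ge2\theta(g)$. Lemma 6.6 and Hoeffding's inequality bound both errors by $(1-c)^{R_0}+R_0e^{-m_0/8}\le\eta$. ∎
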